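# Near-Optimal Objective Rates for Streaming PCA without Gap or Conditioning Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the objective of principal component analysis (PCA) can be optimized in one pass with $O(dk)$ memory. We associate an explicit rate $\epsilon_m$ with every covariance spectrum of rank greater than $k$. For sub-Gaussian or log-concave data, and $m$ at least a constant multiple of $k$, we give an algorithm that reaches suboptimality $O(\epsilon_m)$ from $\tilde O(m)$ samples. It uses $O(dk)$ amortized arithmetic operations per sample and needs no knowledge of the spectrum. Its guarantee requires no eigengap and does not degrade as $\lambda_1/\lambda_k$ grows.

We also prove a matching lower bound for all estimators that see $m$ Gaussian samples, regardless of their memory. It holds for the given spectrum when the eigengap exceeds an explicit resolution $\delta_m$, and in general after the gap is widened by $\delta_m$. One consequence of the upper bound is that $\tilde O(k/\epsilon^2)$ samples give a reconstruction error within a factor $1+\epsilon$ of optimal. For Oja's algorithm, no choice of step sizes achieves this.

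## 1 Introduction

In streaming PCA we observe i.i.d. vectors $x_1,\dots,x_n\in\mathbb R^d$ with zero mean and covariance $C$, and look for a $k$-dimensional subspace that retains as much variance as possible. If $P^*$ projects onto a top-$k$ eigenspace of $C$, the problem is
$$\text{minimize}\quad \mathcal E(P)=\langle P^*-P,\,C\rangle\quad\text{over rank-}k\text{ orthogonal projections }P. \tag{1}$$
Oja's algorithm attacks Problem 1 directly and stores $O(dk)$ numbers. Matrix stochastic gradient (MSG) and its regularized variant work over the convex hull of the feasible set (Arora et al., 2013; Mianjy & Arora, 2018). Their iterates can have much higher rank.

Arora & Marinov (2019) showed that mini-batches and a warm start keep these iterates at rank $k$. With eigengap $\Delta$, they obtain total cost $\tilde O(dk^2\min\{d\Delta,1\}/(\epsilon\Delta^2))$. They stress that this guarantee concerns the objective, so lower bounds for the angle between subspaces do not constrain it. They also leave open whether the advantage they find at small gaps could be matched by Oja's algorithm. This suggests a more basic question. What is the best possible rate in the objective, and does reaching it take more than $O(dk)$ memory?

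We answer this question for light-tailed data, up to logarithmic factors in the sample size. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C$, and assume $\mu=\lambda_{k+1}>0$. Define the *resolution* $\delta_m$ as the positive solution of
$$(\mu+\delta)\,r(\delta)=m\delta,\qquad r(\delta)=\sum_{a=1}^d\frac{\lambda_a}{|\lambda_a-\mu|+\delta}. \tag{2}$$
It is unique because $(1+\mu/\delta)r(\delta)$ decreases from $\infty$ to $0$. Our rate is
$$\epsilon_m=\frac1m\sum_{i\le k<j}\frac{(\lambda_i+\delta_m)\,\lambda_j}{\lambda_i+\delta_m-\lambda_j}. \tag{3}$$
With $\delta_m$ replaced by zero, this is the classical asymptotic risk of batch PCA on Gaussian data (Dauxois et al., 1982; Reiss & Wahl, 2020).

We show that a streaming algorithm attains (3) from $\tilde O(m)$ samples as soon as $m$ is a large enough multiple of $k$. We also show that (3) is the Gaussian minimax rate on every class of spectra that is closed under widening the gap. In this sense, neither a convex relaxation nor storing the whole sample can improve the sample complexity by more than logarithmic factors.

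## 2 Related Work

Oja's algorithm has been analyzed with an eigengap by Jain et al. (2016) and Huang et al. (2021), and without one by Allen-Zhu & Li (2017) and Liang (2023). Pham et al. (2026) study averaging, and arXiv:2612.21107 obtains nearly optimal worst-case regret in linear memory.

The closest streaming result for the objective is that of Gu et al. (2026). For $k=1$ and matrix variance $v$, they need $\tilde O(v/\epsilon^2+\lambda_1/\epsilon)$ samples. This is optimal in terms of $v$ and uses weaker moment assumptions than ours, but it can be polynomially worse than (3), as Section 7 shows. Like them, we compare a random matrix product with its mean. Separating the product from the random start goes back to Jain et al. (2016).

Reiss & Wahl (2020) prove spectrum-dependent bounds on the objective for batch PCA. The function $r$ is a regularized form of the relative rank of Jirak & Wahl (2023). Our lower bound follows Wahl's (2022, 2023) van Trees method on the orthogonal group, with a cutoff added to make it hold in probability.

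The components of our algorithm are classical. Streaming power methods were studied by Mitliagkas et al. (2013) and Hardt & Price (2014), and with growing batches by Li et al. (2016). Our batch schedule is analogous to the decaying step sizes of Ge et al. (2019) and Zamani & Glineur (2023). Locking converged vectors is standard in subspace iteration (Saad, 2011), and deflation was analyzed by Allen-Zhu & Li (2016) and Jambulapati et al. (2024). We also use randomized range finding (Halko et al., 2011) and Frequent Directions (Ghashami et al., 2016). Our contribution is a combination, and an analysis, in which each pair of eigenvalues costs only its own term in (3).

## 3 Notation

We write $L=\sum_{j>k}\lambda_j$ for the optimal reconstruction error and $\Delta=\lambda_k-\lambda_{k+1}$ for the eigengap. In sums over eigenvalues, $i\le k<j$. Subscripts $1$ and $2$ on matrices refer to the top and tail eigenspaces. The projection onto a subspace $S$ is $P_S$, and $\hat C$ is the average of $xx^\top$ over a batch. The symbol $\lesssim$ hides universal constants.

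Let $Z=nd$, $\ell=\lceil\ln Z\rceil$ and $p=3\ell$. For a random matrix $X$, put $[X]=(\mathbb E\|X\|^p)^{1/p}$, and define $[X]_F$ in the same way with the Frobenius norm. By Markov's inequality, $\|X\|\le e[X]$ except with probability $Z^{-3}$, and likewise for $\|X\|_F$.

Suppose $0\preceq P\preceq I$ has trace $k$. Write it in the eigenbasis of $C$, and set $h_i=1-P_{ii}$, $h_j=P_{jj}$ and $h(P)=\sum_ih_i=\sum_jh_j$. Using $P^2\preceq P$ for the inequalities, we have
$$\mathcal E(P)=\sum_a|\lambda_a-\mu|\,h_a,\qquad \sum_jP_{ij}^2\le h_i,\qquad\sum_iP_{ij}^2\le h_j. \tag{4}$$

## 4 Algorithm and Main Result

We assume throughout that $\lambda_{k+1}>0$. The upper bound also assumes
$$\big(\mathbb E|v^\top x|^{6\ell}\big)^{1/(6\ell)}\le K\,(v^\top Cv)^{1/2}\quad\text{for all }v. \tag{M}$$
This holds with $K=O(\sqrt\ell)$ for data that are sub-Gaussian relative to their covariance, and with $K=O(\ell)$ for log-concave data.

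### 4.1 The power method with growing batches and locking

---
**Algorithm 1**

**Input:** stream length $n$, number of components $k$. **Output:** a rank-$k$ projection $P$.

1. Set $R=800\ell$ and $M=\lfloor n/(30000\ell^3)\rfloor$.
2. Run Frequent Directions (Section 6) on $M$ samples, obtaining a sketch $B$ and a total shift $\rho$. Let $V$ be spanned by the eigenvectors of $B$ with eigenvalue above $Z^6\rho$. If $\dim V=k$, return $P_V$.
3. For $t=1$, repeated $10\ell$ times, and then for $t=2,4,8,\dots$ up to $M$:
   - (a) Set $k'=k-\dim V$, $Q=I-P_V$ and $Y=QG$, for a fresh standard Gaussian $G\in\mathbb R^{d\times(k'+1)}$.
   - (b) Repeat $R$ times: for $u=t,t-1,\dots,1$, set $Y\leftarrow Q\hat CY$ using $\lceil M/u\rceil$ fresh samples.
   - (c) Let $\sigma_1\ge\dots\ge\sigma_{k'+1}$ be the singular values of $Y$. Let $U\subseteq V^\perp$ be spanned by its first $k'$ left singular vectors.
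   - (d) At the first iteration, store $P=P_{V\oplus U}$. At later ones, use $M$ fresh samples and keep whichever of $P$ and $P_{V\oplus U}$ has larger inner product with $\hat C$.
   - (e) Add to $V$ the left singular vectors with singular value above $\max\{e^R\sigma_{k'+1},\,e^{-2R}\sigma_1\}$. Leave the loop if $\dim V=k$.
4. Return $P$.
---

We call an iteration of step 3 a *level*, one run through $u=t,\dots,1$ a *cycle*, and $P_{V\oplus U}$ the *candidate* of the level.

**Theorem 4.1.** *There are universal constants $c_0,c_1$ with the following property. Suppose (M) holds, $m\ge c_0k$ and $n\ge c_1K^4\ell^8m$. Then, with probability at least $1-1/n$, Algorithm 1 returns $P$ with $\mathcal E(P)\lesssim\epsilon_m$. Moreover,*
$$\epsilon_m\le\min\Big\{\frac1m\sum_{i\le k<j}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j},\ \ 2L\sqrt{\frac km}\Big\}.$$

The algorithm is not given $m$, $K$ or any eigenvalue.

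**Computational Cost.** Algorithm 1 stores $O(dk)$ real numbers and performs $O(ndk)$ operations. If $\operatorname{Tr}C\le1$ and $\Delta>0$, then $\epsilon_m\le k\lambda_kL/(m\Delta)\le1/(m\Delta)$. For polylogarithmic $K$, suboptimality $\epsilon$ therefore costs $\tilde O(dk^2+dk/(\epsilon\Delta))$. On distributions that meet the assumptions of both papers, the $1/\epsilon$ term is smaller than that of Arora & Marinov (2019) by a factor $k\min\{d,1/\Delta\}$.

### 4.2 Lower bounds

**Theorem 4.2.** *Fix a spectrum with $\lambda_{k+1}>0$ and an integer $m\ge1$. Let $C$ have Haar-distributed eigenvectors and eigenvalues*
$$\lambda_1+\delta_m,\ \dots,\ \lambda_k+\delta_m,\ \lambda_{k+1},\ \dots,\ \lambda_d.$$
*Consider any estimator that knows these eigenvalues, sees $m$ samples from $\mathcal N(0,C)$, and returns $0\preceq P\preceq I$ of trace $k$. Then $\mathcal E(P)>\epsilon_m/50$ with probability at least $1/8$. If $\delta_m\le\Delta$, the same holds for the unmodified spectrum.*

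Let $\mathcal S$ be any class of spectra that is closed under adding a constant to the top $k$ eigenvalues. By Theorem 4.2, every estimator with $m$ samples has worst-case error of order at least $\sup_{\mathcal S}\epsilon_m$. For $m\ge c_0k$, Algorithm 1 matches this from $\tilde O(m)$ Gaussian samples, for all such classes at once.

No analysis of Oja's algorithm can give Theorem 4.1.

**Proposition 4.3.** *Let $k=2$ and $x\sim\mathcal N(0,\operatorname{diag}(\lambda_1,2,1))$ with $\lambda_1\ge2$. Run Oja's algorithm from a uniformly random plane, with any nonnegative step sizes, for at most $\sqrt{\lambda_1}/100$ steps. Then $\mathcal E(P)\ge1/16$ with probability at least $1/3$. In contrast, $\epsilon_m\le4/m$ for every $\lambda_1$.*

## 5 Proof sketch

A power method needs about $t$ iterations to resolve a relative gap of $1/t$. Many iterations force small batches, and small batches inject noise into every tail direction. The schedule $M/u$ reconciles the two requirements. Noise injected $u$ steps before the end survives only in directions within relative distance about $1/u$ of the top. Each direction is therefore charged the noise of a batch size suited to its own gap (Lemma A.3).

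This is useful only while the wanted eigenvalues lie within relative distance $O(1/t)$ of the top of the spectrum. Locking maintains that condition. Each level removes the directions that have clearly outgrown the $(k+1)$-st, which shrinks the remaining spread and lets $t$ double. A cycle is a small perturbation of its mean, so the $R$ cycles of a level can be analyzed deterministically (Lemma A.4).

Locked directions are never corrected. We measure the resulting damage by how much deflation raises the tail eigenvalues. Over the levels that matter, each rises by at most $\delta_m$ and their sum rises by at most $\epsilon_m$. Once $t$ is of order $\mu/\delta_m$, the directions that remain unresolved cost only $O(\epsilon_m)$, and step (d) retains a candidate that is nearly as good.

The warm start removes all eigenvalues above $\operatorname{poly}(Z)\cdot L$ at once. This is why not even $\log(\lambda_1/\lambda_k)$ appears in the bound.

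## 6 Implementation details

Frequent Directions keeps $B$ in factored form and adds $xx^\top/M$ for each sample. After every $k$ samples, and once at the end, it replaces $B$ by $(B-sI)_+$ with $s=\lambda_{k+1}(B)$, and adds $s$ to $\rho$. This is the shift-and-clip operation that also appears in the MSG projection.

Each replacement removes a positive semidefinite matrix of norm at most $s$ and trace at least $(k+1)s$. Hence
$$0\preceq\hat C-B\preceq\rho I,\qquad (k+1)\rho\le\operatorname{Tr}(\hat C-B)\le k\rho+\operatorname{Tr}\hat C_{22}.$$
Since $B$ has rank at most $k$, it follows that
$$\lambda_{k+1}(\hat C)\le\rho\le\operatorname{Tr}\hat C_{22}. \tag{5}$$

The product $\hat CY$ is accumulated one sample at a time, so no batch is stored. Each factorization costs $O(dk^2)$, which is $O(dk)$ per sample after amortization. A cycle uses at most $3\ell M$ samples and there are at most $12\ell$ levels, so $n$ samples suffice. We assume exact arithmetic.

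## 7 Examples

We report no experiments. The following bounds are consequences of (3) and Lemma A.1. In the first two rows, constants depend on $\alpha$.

| Spectrum | Bound on $\epsilon_m$ for $m\ge c_0k$ |
|---|---|
| $\lambda_a=e^{-\alpha a}$, $\alpha>0$ | $O(kL/m)$ |
| $\lambda_a=a^{-\alpha}$, $\alpha>1$ | $O(kL/m)$ |
| $k=1$, $(1,\,1-\Delta,\,\tfrac12,\dots,\tfrac12)$, $0\le\Delta\le\tfrac12$ | $O(d/m+1/\sqrt m)$ |
| any | $2L\sqrt{k/m}$ |

For the second row, use $\lambda_i/(\lambda_i-\lambda_j)\le j/(j-i)$ and $\sum_{i\le k<j\le2k}1/(j-i)\le2k$.

In the first row, relative error $\epsilon$ takes $\tilde O(k/\epsilon)$ samples, although $\lambda_1/\lambda_k$ is exponential in $k$. In the third, error $1/d$ takes $\tilde O(d^2)$ samples. For Gaussian data, the gap-free bound based on matrix variance gives $\tilde O(d^3)$.

## 8 Discussion

Under (M), and in the minimax sense of Section 4.2, the PCA objective can be optimized at nearly the best statistical rate with the per-sample cost of Oja's algorithm. We have not optimized the constants or the powers of $\ell$, and both are large.

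**Ties.** The widening in Theorem 4.2 cannot simply be dropped, since every output is optimal when $C=I$. When $\Delta<\delta_m$, we do not claim optimality for each individual spectrum.

**Bounded data.** Assumption (M) neither implies nor follows from the assumption $\|x\|\le1$ of Arora & Marinov (2019). Distributions with rare, large coordinates have large $K$, and their optimal spectrum-dependent rate is not determined here.

**Angles.** Our results concern the objective only. The analysis leaves nearly tied directions unresolved whenever this is cheap in (1).

# Supplementary Material

We write $\delta=\delta_m$ and $\gamma=K^4\ell^3/M$. Under the hypotheses of Theorem 4.1,
$$\gamma m\lesssim1/(c_1\ell^2). \tag{6}$$
We take $c_0=43200$. The constant $c_1$ is chosen last and is sufficiently large.

## A Proofs for Algorithm 1

### A.1 Properties of the rate

Let $c_{ij}=\frac{(\lambda_i+\delta)\lambda_j}{m(\lambda_i+\delta-\lambda_j)}$, so that $\epsilon_m=\sum_{i,j}c_{ij}$. Each $c_{ij}$ decreases in $\lambda_i+\delta$ and increases in $\lambda_j$. This gives the first bound on $\epsilon_m$ in Theorem 4.1.

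**Lemma A.1.**

(a) *We have $m\epsilon_m\ge kL$, $m\delta\ge L+k\mu$ and $\delta\ge\mu/\sqrt m$. If $m\ge k$, then $\epsilon_m\le2L\sqrt{k/m}$.*

(b) *Every row sum and every column sum of $(c_{ij})$ is at most $\delta$.*

(c) *Let $k_\delta=\#\{i:\lambda_i\le\mu+60\delta\}$ and $q_\delta=\#\{j:\lambda_j\ge\mu-60\delta\}$. If $m\ge c_0k$, then $\delta\min\{k_\delta,q_\delta\}\lesssim\epsilon_m$.*

*Proof.* Split $r(\delta)=r_1+r_2$ into its top and tail terms.

(a) Clearly $c_{ij}\ge\lambda_j/m$. In $(\mu+\delta)r(\delta)$, each tail term is at least $\lambda_j$, each top term is at least $\mu$, and term $k+1$ is at least $\mu^2/\delta$. For the last claim, use
$$c_{ij}\le\frac{\lambda_j}m\Big(1+\frac\mu{\lambda_i-\mu+\delta}\Big),\qquad\sum_i\frac\mu{\lambda_i-\mu+\delta}\le\min\Big\{\frac{k\mu}\delta,\frac{m\delta}\mu\Big\}\le\sqrt{km}.$$

(b) Replacing $\lambda_i$ by $\mu$ gives $\sum_jc_{ij}\le(\mu+\delta)r_2/m$. Replacing $\lambda_j$ by $\mu$ and using $(\lambda_i+\delta)\mu\le\lambda_i(\mu+\delta)$ gives $\sum_ic_{ij}\le(\mu+\delta)r_1/m$. Now apply (2).

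(c) If $r_2\ge r_1$, each row counted by $k_\delta$ has sum at least $(\mu+\delta)r_2/(61m)\ge\delta/122$.

Suppose $r_1>r_2$. If $\mu<120\delta$, then $r_1\le120k$, so $m=(1+\mu/\delta)r(\delta)<121\cdot240k<c_0k$. This is excluded, so $60\delta\le\mu/2$. Each column counted by $q_\delta$ then has $\lambda_j\ge(\mu+\delta)/3$, and its sum is at least $(\mu+\delta)r_1/(183m)\ge\delta/366$. ∎

### A.2 One cycle

We use two known inequalities for matrix martingale differences $D_s$ and $p\ge2$. Burkholder's (1988) inequality in Hilbert space gives $[\sum D_s]_F^2\le p^2\sum[D_s]_F^2$. Next, let $|X|_p=(\mathbb E\|X\|_{S_p}^p)^{1/p}$, where $S_p$ is the Schatten norm. The noncommutative Burkholder inequality (Junge & Xu, 2003, with the constant of Randrianantoanina, 2007) states that
$$\Big|\sum D_s\Big|_p\lesssim p\Big(\Big|\Big(\sum\mathbb E_{s-1}D_s^\top D_s\Big)^{1/2}\Big|_p+\Big|\Big(\sum\mathbb E_{s-1}D_sD_s^\top\Big)^{1/2}\Big|_p+\Big(\sum|D_s|_p^p\Big)^{1/p}\Big).$$
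For $p=3\ell$, dimensions at most $d$ and at most $n$ terms, $|\cdot|_p$ is within a constant of $[\cdot]$, and the last sum is within a constant of its largest term.

**Lemma A.2.** *Let $x$ have covariance $A$ and satisfy (M). Let $\hat A_s$ come from independent batches of sizes $b_s$, with $\sum b_s\le n$. Let $F_s$ be fixed, and let $B_s$ depend only on earlier batches. Put $\phi_s=\|F_sA^{1/2}\|_F$, $\psi_s=[A^{1/2}B_s]_F$ and $S=\sum_sF_s(\hat A_s-A)B_s$. Then*
$$[S]_F^2\lesssim K^4\ell^2\sum_s\frac{\phi_s^2\psi_s^2}{b_s},$$
$$[S]^2\lesssim K^4\ell^2\sum_s\frac1{b_s}\Big(\phi_s^2[A^{1/2}B_s]^2+\|F_sA^{1/2}\|^2\psi_s^2+\frac{\phi_s^2\psi_s^2}{b_s}\Big).$$

*Proof.* One sample contributes $D=F(xx^\top-A)B/b$. By (M) and Minkowski's inequality, $\|Fx\|$ has $L^{2p}$ norm at most $K\|FA^{1/2}\|_F$. The same holds conditionally for $B^\top x$. Cauchy–Schwarz now gives $[D]_F\le2K^2\phi\psi/b$ and, conditionally on the past,
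$$\mathbb ED^\top D\preceq K^4\phi^2\,B^\top AB/b^2,\qquad\mathbb EDD^\top\preceq K^4\|A^{1/2}B\|_F^2\,FAF^\top/b^2.$$
Apply the two inequalities above, using the triangle inequality in $L^{p/2}$ for the variance terms. ∎

**Lemma A.3.** *In the same setting, let $\|A\|\le1$ and $t\le M$. Let $\Pi$ project onto a set of eigenvectors of $A$, and define*
$$W=I-A+I/t,\qquad\omega=\operatorname{Tr}(AW^{-1}),\qquad\omega_\Pi=\operatorname{Tr}(\Pi AW^{-1}).$$
*Write the product of the $t$ empirical matrices of a cycle as $A^t+E$. If $\gamma t\omega$ is below a small universal constant, then*
$$[E]^2\lesssim\gamma t\omega,\qquad[W^{1/2}\Pi E]^2\lesssim\gamma(\omega_\Pi+\|\Pi A\|\omega),\qquad[W^{1/2}\Pi E]_F^2\lesssim\gamma\,\omega_\Pi\,\omega/t.$$

*Proof.* For $\alpha\in[0,1]$ and $1\le u\le t$ we have $u(1-\alpha+1/t)\alpha^{u-1}\le2$. Therefore
$$\operatorname{Tr}A^{2u-1}\le\frac{2\omega}u,\qquad\operatorname{Tr}(\Pi WA^{2u-1})\le\frac{4\omega_\Pi}{u^2},\qquad\|\Pi WA^{2u-1}\|\le\frac{2\|\Pi A\|}u. \tag{7}$$
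Let $X_0=I$ and $X_{s+1}=\hat A_sX_s$, where $b_s=\lceil M/(t-s)\rceil\ge M/t$. Then
$$X_v-A^v=\sum_{s<v}A^{v-1-s}(\hat A_s-A)X_s.$$

We show by induction that $[X_s]\le2$ and $\psi_s^2=[A^{1/2}X_s]_F^2\le8\omega/(s+1)$ for $s<t$. This holds for $s=0$. If it holds for all $s<v$, then $\psi_s^2\le b_s$, and Lemma A.2 with (7) gives
$$[X_v-A^v]^2\lesssim\frac{K^4\ell^2t}M\sum_{s<v}\Big(\frac\omega{v-s}+\frac\omega{s+1}\Big)\lesssim\gamma t\omega,$$
$$[A^{1/2}(X_v-A^v)]_F^2\lesssim\frac{K^4\ell^2t}M\sum_{s<v}\frac{\omega^2}{(v-s)(s+1)}\lesssim\gamma t\omega\cdot\frac\omega{v+1}.$$
For $v<t$ we have $\operatorname{Tr}A^{2v+1}\le2\omega/(v+1)$, so the induction closes. Taking $v=t$ proves the first claim.

For the other two, apply Lemma A.2 with $F_s=W^{1/2}\Pi A^{u-1}$, where $u=t-s$ and $1/b_s\le u/M$. Up to a constant times $K^4\ell^2/M$, the two bounds are
$$\sum_{u\le t}\Big(\frac{\omega_\Pi}u+\frac{\|\Pi A\|\,\omega}{t-u+1}\Big)\qquad\text{and}\qquad\sum_{u\le t}\frac{\omega_\Pi\,\omega}{u(t-u+1)}.$$
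Summing over $u$ gives the result. ∎

### A.3 One level

**Lemma A.4.** *Let $0\preceq A\preceq I$ and $T=(A^t+E_R)\cdots(A^t+E_1)$, with $\|E_l\|\le\eta=e^{-18}/R$ for all $l$.*

(a) *If $w$ is a unit vector and $\beta=(w^\top Aw)^t\ge e^{-3}$, then $\|T^\top w\|\ge(\beta e^{-0.02})^R$.*

(b) *Let $\beta\ge e^{-4}$. Suppose a subspace $S$ carries a linear map $y\mapsto y_0$ with $Ty_0=y$ and $\|y_0\|\le\beta^{-R}\|y\|$. Let $\Pi$ project onto eigenvectors of $A$ on which $A^t\preceq\beta e^{-0.05}I$, and let $F$ be a function of $A$. Then, in either the operator or the Frobenius norm,*
$$\|F\Pi P_S\|\le1500\max_l\|F\Pi E_l\|+Z^{-40}\|F\|.$$
*In particular, $\|\Pi P_S\|\le1/2$ in operator norm.*

*Proof.* Let $y_l=(A^t+E_l)y_{l-1}$ and $g_l=\|y_l\|/\|y_{l-1}\|\le2$. Normalize $\|y_{l-1}\|=1$ and put $z=A^ty_{l-1}$. By Cauchy–Schwarz, $\|A^tz\|\ge\|z\|^2$. Hence
$$\|y_{l+1}\|\ge\|z\|^2-3\eta\ge g_l^2-7\eta.$$
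Thus $g_{l+1}\ge g_l(1-7e^{10}\eta)$ whenever $g_l\ge e^{-5}$. It follows that once a ratio is at least $\beta\ge e^{-4}$, all later ratios are at least $\beta e^{-0.01}$.

For (a), apply this to the transposed product. By Jensen's inequality, its first ratio is at least $w^\top A^tw-\eta\ge\beta e^{-0.01}$.

For (b), we claim that $\|y_l\|\le(\beta e^{-0.01})^{-(R-l)}\|y\|$ for every $l$. If one of $g_1,\dots,g_l$ is at least $\beta$, this follows from the bound on later ratios. Otherwise $\|y_l\|\le\beta^l\|y_0\|\le\beta^{l-R}\|y\|$. Now
$$F\Pi y=FA^{tR}\Pi y_0+\sum_{l=1}^RA^{t(R-l)}F\Pi E_l\,y_{l-1},$$
and each $y_l$ is linear in $y$. The first term contributes at most $e^{-0.05R}\|F\|\le Z^{-40}\|F\|$. Term $l$ contributes at most $e^{4.01-0.04(R-l)}\|F\Pi E_l\|$. Sum the geometric series. ∎

We number the eigenvalues of a compression from the bottom, so that the smallest always has index $d$. The *tail* consists of the indices above $k$. By interlacing, compression never decreases the eigenvalue with a given index.

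**Lemma A.5.** *Let $A\succeq0$, and let $S$ be a subspace. Suppose a linear map $H$ from the tail eigenspace to the top eigenspace satisfies $y+Hy\perp S$ for all $y$. Let $J$ be either $A_{11}^{1/2}H$ or $H(\|A\|I-A_{22})^{1/2}$. Then compressing $A$ to $S^\perp$ raises each tail eigenvalue by at most $\|J\|^2$, and their sum by at most $\|J\|_F^2$.*

*Proof.* Use the graph of $H$ as a test space in the Courant–Fischer and Ky Fan principles. For the first choice of $J$, the claims follow from
$$(y+Hy)^\top A(y+Hy)=y^\top Ay+\|Jy\|^2,\qquad\|y+Hy\|\ge\|y\|.$$

For the second, let $D=\|A\|I-A\succeq0$. Fix a tail index $j$ and let $g=\|A\|-\lambda_j(A)$. There is nothing to prove for this index if $g=0$. Otherwise, on the span of eigenvectors $j,\dots,d$ we have $\|Hy\|^2\le\|J\|^2\|y\|^2/g$. The Rayleigh quotient of $D$ at $y+Hy$ is then at least $g/(1+\|J\|^2/g)\ge g-\|J\|^2$.

Finally, the trace of $D$ on the whole graph is at least $\operatorname{Tr}(D_{22}(I+H^\top H)^{-1})\ge\operatorname{Tr}D_{22}-\|J\|_F^2$. ∎

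At the start of a level, let $C'$ be the compression of $C$ to $V^\perp$, with eigenpairs $(\lambda'_a,u'_a)$. Put
$$\nu=\|C'\|,\qquad\mu'=\lambda'_{k+1},\qquad\kappa=t\ln(\nu/\mu').$$
Let $A=C'/\nu$, let $\Pi$ be its tail projection, and define $W,\omega,\omega_\Pi$ as in Lemma A.3. Note that $\omega\le k't+\omega_\Pi$. Given $V$, the deflated samples $Qx$ still satisfy (M).

**Lemma A.6.** *Suppose $\gamma t\omega\ell^2$ is below a small universal constant, and set $\Gamma=\gamma k'\nu\omega_\Pi+\nu Z^{-70}$. The following hold except with probability $(3R+2)Z^{-3}$.*

(a) *Step (e) raises each tail eigenvalue by $O(\gamma(\nu\omega_\Pi+\mu'\omega)+\nu Z^{-70})$, and their sum by $O(\Gamma)$.*

(b) *After step (e), the value of $\kappa$ for the same $t$ is at most $\max\{1.3,\kappa-1.7\}$.*

(c) *If $\kappa\le3$, then $\sum_{j:\,\lambda'_j\le\mu'e^{-1/t}}(\nu-\lambda'_j)\|P_Uu'_j\|^2\lesssim\Gamma$.*

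*Proof.* Work in $V^\perp$. Up to a scalar, which does not affect the algorithm, $Y=TG$. Assume the three bounds of Lemma A.3 hold for every cycle, so that Lemma A.4 applies.

Let $\Psi$ contain the first $k'+1$ right singular vectors of $T$. A $q\times q$ standard Gaussian matrix has least singular value below $x$ with probability at most $2.35x\sqrt q$ (Sankar et al., 2006). We may therefore assume that $\sigma_{\min}(\Psi^\top G)\ge Z^{-5}$, and also that $\|G\|\le Z^2$. Then
$$Z^{-5}\sigma_a(T)\le\sigma_a(Y)\le Z^2\sigma_a(T)\qquad(a\le k'+1).$$
Such factors will be absorbed using $Z^8\le e^{0.01R}$.

*The threshold.* Let $\theta=e^{-\kappa}$ and $\vartheta=\max\{\theta,e^{-3}\}$. Lemma A.4(a) gives $\sigma_1(T)\ge e^{-0.02R}$, while $\sigma_1(T)\le(1+\eta)^R\le2$. If $\kappa\le3$, it also gives $\sigma_{k'+1}(T)\ge(\theta e^{-0.02})^R$.

We always have $\sigma_{k'+1}(T)\le(\vartheta e^{0.05})^R$. Otherwise Lemma A.4(b) would give a $(k'+1)$-dimensional $S$ with $\|\Pi P_S\|\le1/2$, although the range of $\Pi$ has codimension $k'$. Consequently, the threshold $\tau$ in step (e) satisfies
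$$(\vartheta e^{0.9})^R\le\tau\le(\vartheta e^{1.1})^R.$$

*Proof of (a).* The newly locked space $S$ satisfies the hypothesis of Lemma A.4(b) with $y_0=GY^+y$ and $\beta=\vartheta e^{0.8}$. Hence
$$\nu\|W^{1/2}\Pi P_S\|^2\lesssim\gamma(\nu\omega_\Pi+\mu'\omega)+\nu Z^{-80}.$$
We also have $\nu\|W^{1/2}\Pi P_S\|_F^2\lesssim\Gamma$. Indeed, if $\omega_\Pi\ge k't$, then $\omega\le2\omega_\Pi$, and we multiply the last display by $\dim S\le k'$. Otherwise $\omega/t\le2k'$, and we use the Frobenius bound of Lemma A.3.

Let $S_1,S_2$ be the top and tail blocks of an orthonormal basis of $S$, so that $\|S_2\|\le1/2$. The map $H=-S_1(S_1^\top S_1)^{-1}S_2^\top$ satisfies $y+Hy\perp S$ and $\|Hy\|\le2\|S_2^\top y\|$. Apply Lemma A.5 to $C'$ with the second choice of $J$, noting that $\nu I-C'\preceq\nu W$.

*Proof of (b).* Let $w\perp S$ be a unit vector, so that $\|G^\top T^\top w\|\le\tau$. Write $T^\top w=\Psi a+z$ with $\|z\|\le\sigma_{k'+1}(T)$. Then $\|a\|\le Z^5(\tau+Z^2\|z\|)$, and thus $\|T^\top w\|\le(\vartheta e^{1.2})^R$. By Lemma A.4(a), $(w^\top Aw)^t\le\vartheta e^{1.3}$. Since $\mu'$ does not decrease, the new $\kappa$ is at most $\ln(\vartheta e^{1.3}/\theta)=\max\{1.3,\kappa-1.7\}$.

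*Proof of (c).* If $\kappa\le3$, the space $U$ satisfies the hypothesis of Lemma A.4(b) with $\beta=\theta e^{-0.1}$. Repeat the Frobenius estimate from (a) with the smaller projection onto the eigenvalues at most $\mu'e^{-1/t}$. ∎

### A.4 The warm start and the comparisons

**Lemma A.7.** *Except with probability $4Z^{-3}$, step 2 leaves $\nu\le Z^8L$. It raises each tail eigenvalue by $O(\gamma m\delta)$, and their sum by $O(\gamma m\epsilon_m)$.*

*Proof.* We apply Lemma A.2 to the single batch, using (6). Since $\operatorname{Tr}(C(C+LI)^{-1})\le k+1$, we may assume $\pm(\hat C-C)\preceq(C+LI)/2$. In particular,
$$C\preceq2\hat C+LI,\qquad\|\hat C_{22}\|\le2L.$$
Similarly, we may assume $\hat C\succeq C/2$ on the span of the top $k+1$ eigenvectors. Finally, the matrix $N=\hat C_{21}C_{11}^{-1/2}$ satisfies $\|N\|^2\lesssim\gamma(L+k\mu)$ and $\|N\|_F^2\lesssim\gamma kL$.

By (5), $L/Z\le\rho\le ZL$. So the threshold $\tau=Z^6\rho$ lies in $[Z^5L,Z^7L]$, and $\nu\le2(\tau+\rho)+L\le Z^8L$.

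Let the columns of $\Phi$ be the selected eigenvectors of $B$, each divided by the square root of its eigenvalue. Put $F=B\Phi$. Then $F$ spans $V$, and
$$F^\top\Phi=I,\qquad\|\Phi\|^2\le1/\tau,\qquad\|C^{1/2}\Phi\|^2\le2+(2\rho+L)/\tau\le3.$$
Since $FF^\top\preceq\hat C$, we have $\|F_2\|^2\le2L$. Hence $\|F_1^\top\Phi_1-I\|\le1/2$.

The map $H=-\Phi_1(F_1^\top\Phi_1)^{-1}F_2^\top$ therefore satisfies $y+Hy\perp V$ and $\|C_{11}^{1/2}Hy\|\le4\|F_2^\top y\|$. Writing $B=\hat C-(\hat C-B)$ gives
$$\|F_2-NC_{11}^{1/2}\Phi_1\|^2\le(2L+\rho)^2/\tau\le9L/Z^3.$$
Thus $\|F_2\|^2\lesssim\gamma(L+k\mu)$ and $\|F_2\|_F^2\lesssim\gamma kL$. Conclude with Lemma A.5, using the first choice of $J$, and Lemma A.1(a). ∎

**Lemma A.8.** *For a batch of size $M$, except with probability $2Z^{-3}$, every rank-$k$ projection $P$ satisfies*
$$|\langle P-P^*,\hat C-C\rangle|\le\frac{\mathcal E(P)+\epsilon_m}{12\ell}.$$

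*Proof.* Let $D$ be diagonal with $D_a=|\lambda_a-\mu|+\delta$. By (4), $h(P)\le\min\{k_\delta,q_\delta\}+\mathcal E(P)/\delta$. Lemma A.1(c) then gives
$$\Xi:=\sum_aD_ah_a=\mathcal E(P)+2\delta h(P)\lesssim\mathcal E(P)+\epsilon_m.$$

The matrix $D^{-1}C$ has trace $m\delta/(\mu+\delta)$ and norm at most $(\mu+\delta)/\delta$. By Lemma A.2, we may assume $\|D^{-1/2}(\hat C-C)D^{-1/2}\|\lesssim\sqrt{\gamma m}$. Each diagonal block of $P-P^*$ is semidefinite, so these blocks contribute $O(\sqrt{\gamma m}\,\Xi)$.

Applying Lemma A.2 to each entry, followed by Minkowski's inequality, we may also assume $\sum_{i,j}\hat C_{ij}^2/(D_i+D_j)\lesssim\gamma m\epsilon_m$. By (4), $\sum_{i,j}(D_i+D_j)P_{ij}^2\le\Xi$. The off-diagonal blocks therefore contribute $O(\sqrt{\gamma m\,\epsilon_m\Xi})$. Now use (6). ∎

### A.5 Putting everything together

*Proof of Theorem 4.1.* Call a level *regular* if one of the following holds:

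- $t=1$ and $\nu\ge L/m$;
- $t\ge2$, $\kappa\le3$ and $\mu/t\ge\delta$.

We use the events of Lemma A.7, of Lemma A.8 at every level, and of Lemma A.6 before the first irregular level. Their total failure probability is $O(\ell^2Z^{-3})\le1/n$.

*Step 1: an invariant.* We claim that, up to the start of the first irregular level,
$$\lambda_j\le\lambda'_j\le\lambda_j+\delta\quad(j>k),\qquad\sum_j(\lambda'_j-\lambda_j)\le\epsilon_m\le L. \tag{8}$$
It suffices to show that (8) implies, at every regular level,
$$t\omega\lesssim m,\qquad\nu\omega_\Pi+\mu'\omega\lesssim m\delta,\qquad k'\nu\omega_\Pi\lesssim m\epsilon_m. \tag{9}$$
Indeed, Lemma A.6 then applies by (6), and its terms $\nu Z^{-70}$ are negligible because $\nu\le Z^8L$. The warm start and each of the at most $12\ell$ levels raise every tail eigenvalue by $O(\gamma m\delta)$, and their sum by $O(\gamma m\epsilon_m)$. For large $c_1$, the totals satisfy (8).

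For $t=1$ we have $W\succeq I$, so $\nu\omega_\Pi\le2L$ and $\omega\le k+2L/\nu$. Together with $\mu'\le\min\{\nu,\mu+\delta\}$ and Lemma A.1(a), this gives (9).

For $t\ge2$, let $s=\mu/t$, so that $\delta\le s\le\mu/2$. Since $e^{3/t}\le1+19.1/t$, we have $\nu\le\mu+40s$. By (8),
$$\mu-\lambda_j+s\le2(\nu-\lambda'_j+\nu/t).$$
If $\lambda_j\ge\mu/4$, then $\lambda'_j\le3\lambda_j$. The remaining indices contribute $O(L/\mu)$ to $\omega_\Pi$. Therefore
$$\omega_\Pi=\sum_j\frac{\lambda'_j}{\nu-\lambda'_j+\nu/t}\lesssim\sum_j\frac{\lambda_j}{\mu-\lambda_j+s}\le r(\delta). \tag{10}$$

By interlacing, the $k'$ indices $i\in(k-k',k]$ have $\lambda_i\le\nu\le\mu+40s$. Each contributes at least $t/41$ to $r(\delta)$. Hence $\omega\le k't+\omega_\Pi\lesssim r(\delta)\le m\delta/\mu$, which gives the first two parts of (9). By (10), each of these indices also has $m\sum_jc_{ij}\gtrsim\mu\omega_\Pi$. This gives the third part.

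*Step 2: some candidate is good.* Under (8),
$$\mathcal E(P_{V\oplus U})\le\epsilon_m+\sum_j(\nu-\lambda'_j)\|P_Uu'_j\|^2. \tag{11}$$
To see this, write the left side as the increase in the tail sum plus the suboptimality of $U$ for $C'$. There are three cases.

First, $\dim V$ may reach $k$ in step 2 or before the first irregular level. Then $P_V$ is the output or a candidate, and $\mathcal E(P_V)\le\epsilon_m$.

Second, the first irregular level may have $t=1$. Then (11) is at most $\epsilon_m+kL/m\le2\epsilon_m$ at that level.

Otherwise all $10\ell$ levels with $t=1$ are regular. Initially $\kappa\le\ln(Z^8L/\mu)\le9\ell$, so Lemma A.6(b) gives $\kappa\le1.3$ at the last of them. After each regular level from then on, doubling $t$ leaves $\kappa\le2.6$. The levels thus stay regular until $\mu/t<\delta$, which does occur because $\delta\ge\mu/\sqrt m$.

At the last regular level we have $\kappa\le3$ and $\mu/t<2\delta$. It follows that $\nu\le\mu+60\delta$, and so $k'\le k_\delta$ by interlacing. By Lemma A.6(c), the terms of (11) with $\lambda'_j\le\mu'e^{-1/t}$ sum to $O(\epsilon_m)$. Every other term has $\nu-\lambda'_j\le62\delta$ and $\lambda_j\ge\mu-3\delta$. These terms sum to at most $62\delta\min\{k_\delta,q_\delta\}$, which is $O(\epsilon_m)$ by Lemma A.1(c).

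*Step 3: the output is good.* Let $\xi=1/(12\ell)$. By Lemma A.8, the winner of a comparison has a value of $\mathcal E+\epsilon_m$ at most $(1+\xi)/(1-\xi)$ times that of the loser. There are at most $12\ell$ comparisons, so the output is within a constant factor of the candidate from Step 2. ∎

## B Proofs of the lower bounds

*Proof of Theorem 4.2.* We may reveal the kernel of $C$, so rotations below involve only positive eigenvalues; pairs with $\lambda_j=0$ have weight zero.

Let $\bar\lambda$ be the spectrum actually used. Put
$$\Delta_{ij}=\bar\lambda_i-\bar\lambda_j,\qquad\bar c_{ij}=\frac{\bar\lambda_i\bar\lambda_j}{m\Delta_{ij}},\qquad\bar\epsilon=\sum_{i,j}\bar c_{ij}.$$
For the widened spectrum, $\bar c_{ij}=c_{ij}$. For the unmodified spectrum with $\delta\le\Delta$, we have $c_{ij}\le\bar c_{ij}\le2c_{ij}$. In both cases $\bar\epsilon\ge\epsilon_m$, the gap is at least $\delta$, and all row and column sums are at most $2\delta$ by Lemma A.1(b).

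Write the estimate $P$ in the eigenbasis. By (4),
$$\sum_{i,j}\bar c_{ij}(P_{ii}-P_{jj})\ge\bar\epsilon-4\delta h(P)\ge\bar\epsilon-4\mathcal E,\qquad\sum_{i,j}\Delta_{ij}P_{ij}^2\le\mathcal E. \tag{12}$$

Let $\partial$ be the derivative under a rotation of eigenvector $i$ toward eigenvector $j$, with the data and the estimate held fixed. Then
$$\partial P_{ij}=P_{jj}-P_{ii},\qquad\partial\mathcal E=-2\Delta_{ij}P_{ij}.$$
The derivative $s_{ij}$ of the Gaussian log-likelihood has
$$\mathbb Es_{ij}^2=m\Delta_{ij}^2/(\bar\lambda_i\bar\lambda_j)=\Delta_{ij}/\bar c_{ij}.$$

Set $a=\bar\epsilon/50$ and $\pi=\mathbb P(\mathcal E>a)$. Let $\chi=\chi(\mathcal E)$ equal $1$ on $[0,a]$, vanish on $[2a,\infty)$, and be linear in between. The rotation preserves Haar measure, so $\mathbb E\,\partial(P_{ij}\chi)=-\mathbb E[P_{ij}\chi s_{ij}]$. That is,
$$\mathbb E[(P_{ii}-P_{jj})\chi]=\mathbb E[P_{ij}\chi s_{ij}]+2\,\mathbb E\big[|\chi'|\Delta_{ij}P_{ij}^2\big].$$

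Multiply by $\bar c_{ij}$ and sum. By (12), the left side is at least $(1-\pi)\bar\epsilon-8a$. By Cauchy–Schwarz, the first term on the right is at most $(\bar\epsilon\,\mathbb E[\mathcal E\chi^2])^{1/2}\le\sqrt{2a\bar\epsilon}$. Since $\bar c_{ij}\le\bar\epsilon$, the second is at most $2\bar\epsilon\,\mathbb E[|\chi'|\mathcal E]\le4\pi\bar\epsilon$.

Dividing by $\bar\epsilon$ gives $0.84-\pi\le0.2+4\pi$. Hence $\pi\ge0.128>1/8$. ∎

*Proof of Proposition 4.3.* Oja's algorithm multiplies its plane by $I+\eta_sx_sx_s^\top$. A normal vector $w$ of the plane is multiplied by the inverse, so
$$w\leftarrow w-\alpha_s\hat x_s(\hat x_s^\top w),\qquad\hat x_s=x_s/\|x_s\|,\quad\alpha_s\in[0,1].$$
Start with $\|w\|=1$. Each step decreases $\|w\|^2$ by at least $\alpha_s^2(\hat x_s^\top w)^2$. By Cauchy–Schwarz, the total change in $w_2$ is therefore at most $(\sum_s\hat x_{s,2}^2)^{1/2}$.

For independent standard Gaussians $g_1,g_2$,
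$$\mathbb E\hat x_{s,2}^2\le\mathbb E\frac{2g_2^2}{\lambda_1g_1^2+2g_2^2}=\frac{\sqrt2}{\sqrt{\lambda_1}+\sqrt2}.$$
By Markov's inequality, the change in $w_2$ is at most $1/4$ with probability at least $3/4$. Independently of the data, $|w_2|\ge1/2$ initially with probability $1/2$. On both events, $\mathcal E(P)\ge w_2^2/\|w\|^2\ge1/16$.

Finally, $m\epsilon_m\le\lambda_1/(\lambda_1-1)+2\le4$. ∎
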